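# Randomized Policies Can Be Bounded When Deterministic Ones Cannot: Partial Identification with Continuous Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

The natural policy bounds of Bellot and Chiappa use only those units whose observed action agrees with the policy. They therefore become vacuous as the action space grows. We show that this loss can be unavoidable for every deterministic policy and yet avoidable for stochastic ones. We study causal diagrams with continuous and discrete treatments, discrete covariates and mediators, continuous baseline covariates, and arbitrary unobserved confounding. (1) We give a polynomial-time graphical criterion that is necessary and sufficient for stochastic policies to have non-trivial bounds at every positive distribution. It needs no smoothness or sensitivity assumption. (2) For a class of diagrams that includes all bow-free diagrams with one continuous treatment, we derive a closed-form bound and a root-$n$ estimator. (3) We prove that algebraic formulas cannot suffice in general: in one diagram the sharp lower bound is positive but smaller than any power of the outcome's frequency. Soundness of the criterion is proved with the hypergraph removal lemma, and it implies Szemerédi's theorem.

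## 1 Introduction

Doses, prices and recommendations are chosen from very large sets. A randomized policy for such an action almost never draws the action that a unit actually received. This defeats the basic argument of partial identification, due to Manski and Robins [14, 17], which keeps the units that followed the intervention and treats all others as unknown.

Bellot and Chiappa [4] extended that argument to stochastic and conditional policies, tightened it using the causal diagram, and built estimators for continuous covariates. Their actions are discrete, as are those of the programming methods that give sharp bounds [1, 3, 25]. For continuous actions, existing methods restrict the mechanisms through smoothness, shape or parametric assumptions [16, 21, 24]. This leaves a basic question. When does a diagram alone bound the effect of a policy on a continuous action?

For point identification, questions about policies reduce to questions about atomic interventions [6]. We show that partial identification behaves differently. In a three-variable diagram with $q$ actions, every deterministic policy has sharp bounds $[\frac1{2q},1-\frac1{2q}]$, while the uniform policy has its effect in $[\frac18,\frac78]$ for all $q$. Confounding can hide an extreme effect at any chosen action, but no single model can hide one at most actions.

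Our main result, Thm. 1, identifies the diagrams in which stochastic policies can always be bounded. The only obstruction is a structure that we call a *relay*. Thm. 2 gives an explicit bound for a broad class of diagrams. Thm. 3 shows that the general case cannot be handled by bounds of the algebraic kind developed in [4].

**Preliminaries.** A structural causal model (SCM) assigns each observed variable $V$ by a measurable function $f_V$ of its parents and of exogenous variables $\mathbf U_V$. Models are acyclic. Exogenous variables are independent and standard Borel. Two variables that share an exogenous variable are *siblings*, written $V\leftrightarrow W$. An SCM is *compatible* with $(\mathcal G,P)$ if it induces $P$ and its diagram is a subgraph of $\mathcal G$. We write $\mathcal G[\mathbf A]$ for an induced subgraph. A *district* is a connected component under bidirected edges. Lebesgue measure is denoted by $\lambda$.

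## 2 Partial Identification with Large Action Spaces

The observed variables are of three kinds.

- **Continuous treatments** $\mathbf X$ take values in $[0,1)$.
- **Discrete variables** $\mathbf S$ each take finitely many values, at least two. They include a binary outcome $Y$ and any discrete treatments $\mathbf T$. Put $\mathbf N=\mathbf S\setminus\mathbf T$, so that $Y\in\mathbf N$.
- **Continuous baseline covariates** $\mathbf C$ take values in $[0,1)$. They have no parents outside $\mathbf C$ and are parents of every variable outside $\mathbf C$. The set $\mathbf C$ may be empty.

All other directed edges, and all bidirected edges, are arbitrary.

A policy $\pi$ draws each variable in $\mathbf X\cup\mathbf T$ from a conditional density or mass function, using fresh randomness. It may condition on any variables that leave the system acyclic, so sequential policies are included. As in [4], $\bar\pi(\mathbf c,\mathbf x,\mathbf s)$ is the product of these factors. We assume that $(\mathbf X,\mathbf S)$ has an observational density $p(\mathbf x,\mathbf s\mid\mathbf c)$ given $\mathbf C$.

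**Definition 1** (Partial identifiability, after [4, Def. 2]). *The effect of $\pi$ is partially identifiable from $(\mathcal G,P)$ if there is $\delta>0$ such that $\delta\le\mathbb E_{P_\pi}[Y]\le1-\delta$ in every compatible SCM.*

**Definition 2** (Overlap). *$P$ and $\pi$ have $\kappa$-overlap if the set*
$$\Gamma=\{(\mathbf c,\mathbf x):\ p(\mathbf x,\mathbf s\mid \mathbf c)\ge\kappa\text{ and }\bar\pi(\mathbf c,\mathbf x,\mathbf s)\ge\kappa\text{ for all }\mathbf s\}$$
*has measure at least $\kappa$ under $P(\mathbf C)\otimes\lambda$.*

Strictly positive $p$ and $\bar\pi$ have $\kappa$-overlap for some $\kappa>0$.

**Remark** (Other types of variable). A treatment with values $j\in\{0,\dots,q-1\}$ can be recoded as $(j+\xi)/q$, with $\xi$ private uniform noise. The diagram is unchanged, so our bounds hold for many-valued treatments uniformly in $q$. A childless outcome in $[0,1]$ can be replaced by a coin with that success probability, so the bounds also cover continuous outcomes.

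**Example 1** (The butterfly). Let $W$ be a measured common cause of $X$ and $Y$ that is confounded with each of them [7]:
$$W\to X\to Y,\qquad W\to Y,\qquad X\leftrightarrow W\leftrightarrow Y.$$
Ignoring $W$ leaves a back-door path open, and adjusting for it opens another. The diagram has no partial adjustment set and no partial instrument in the sense of [4].

**Proposition 1** (Randomization changes the bounds). *In the butterfly, let $W$ and $Y$ be binary, let $X$ have $q\ge2$ values, and let $P$ be uniform.*

*(a) Every deterministic policy $X=d(W)$ has sharp bounds $[\frac1{2q},1-\frac1{2q}]$.*

*(b) The policy that draws $X$ uniformly has its effect in $[\frac18,\frac78]$.*

For the uniform policy, the natural policy bounds are $[\frac1{2q},1-\frac1{2q}]$. Averaging the sharp atomic bounds gives the same interval. Part (b) thus requires an argument that treats all actions together.

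## 3 A Graphical Criterion for Partial Identification

We first absorb the baseline covariates. The *reduced diagram* $\mathcal G^*$ has vertex set $\mathbf X\cup\mathbf S$ and the directed edges of $\mathcal G$ among these vertices. It has $V\leftrightarrow W$ whenever $\mathcal G$ has a bidirected path from $V$ to $W$ whose interior, possibly empty, lies in $\mathbf C$.

**Definition 3** (Exposed variable). *$V\in\mathbf N$ is exposed if there is a non-empty $\mathbf F\subseteq\mathbf X$ such that $\mathcal G^*[\mathbf F\cup V]$ is a single district in which every vertex is an ancestor of $V$.*

This is a hedge [20] with root $V$ whose other vertices are all continuous treatments. With one continuous treatment, $V$ is exposed exactly when $\mathcal G^*$ has the *bow* $X\to V$, $X\leftrightarrow V$. An exposed variable can detect with certainty that the policy is in force.

**Definition 4** (Relay). *A set $\mathbf A\subseteq\mathbf N$ containing $Y$ is a relay if every vertex of $\mathcal G^*[\mathbf A]$ is an ancestor of $Y$ in that graph, and every district of $\mathcal G^*[\mathbf A]$ contains an exposed variable.*

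A relay can pass the detection on to $Y$ without leaving a trace in the observational distribution.

**Theorem 1** (Complete criterion).

*(a) Suppose there is no relay. For every $\kappa>0$ there is $\delta>0$, depending only on $\mathcal G^*$, $\kappa$ and the number of values of $\mathbf S$, such that*
$$\delta\le\mathbb E_{P_\pi}[Y]\le1-\delta$$
*for all $P$ and $\pi$ with $\kappa$-overlap and all compatible SCMs.*

*(b) Suppose there is a relay. Then there is a strictly positive $P$, under which all variables are independent, with the following property. For every $\theta\in[0,1]$, some compatible SCM has $\mathbb E_{P_\pi}[Y]=\theta$ for every policy $\pi$ with densities.*

*Consequently, strictly positive policies are partially identifiable at every strictly positive distribution if and only if there is no relay.*

---
**Algorithm 1** Deciding partial identifiability

1. For each $V\in\mathbf N$, start from $\mathbf F=\mathbf X$. Repeatedly discard the members of $\mathbf F$ that, in $\mathcal G^*[\mathbf F\cup V]$, are not ancestors of $V$ or lie outside its district. Mark $V$ if $\mathbf F$ ends non-empty.
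2. Set $\mathbf A=\mathbf N$.
3. Replace $\mathbf A$ by the set of ancestors of $Y$ in $\mathcal G^*[\mathbf A]$, including $Y$.
4. If every district of $\mathcal G^*[\mathbf A]$ has a marked vertex, return RELAY.
5. Choose a district $\mathbf B$ with no marked vertex. If $Y\in\mathbf B$, return BOUNDED. Otherwise remove $\mathbf B$ from $\mathbf A$ and go to line 3.
---

**Proposition 2.** *Alg. 1 runs in time $O(|\mathbf V|^4)$, where $\mathbf V$ is the set of observed variables. It returns RELAY if and only if a relay exists.*

**Example 2** (Applying the criterion).

1. The butterfly with discrete $W$ has no exposed variable, so stochastic policies can be bounded. If $W$ is instead a continuous baseline covariate, $\mathcal G^*$ is a bow and $\{Y\}$ is a relay.
2. In $X\to M\to Y$ with $X\leftrightarrow M\leftrightarrow Y$, the set $\{M,Y\}$ is a relay, even for binary $M$. Replacing $M\leftrightarrow Y$ by $X\leftrightarrow Y$ leaves no relay.
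3. Take $W\to M\to Y$ and $W\leftrightarrow Y$, with bows from $X$ to both $W$ and $M$. Then $\{W,M,Y\}$ is a relay with two districts. Deleting either $X\leftrightarrow W$ or $X\leftrightarrow M$ leaves no relay.

The proof of Thm. 1(a) compares two laws for the actions and exogenous variables. Under a uniform policy these are independent. In the observational regime the actions are functions of the exogenous variables, so the two laws are mutually singular. However, the inputs of a single unexposed mechanism cannot distinguish the laws with certainty. The removal lemma shows that the discrete outputs of several such mechanisms cannot do so jointly either.

## 4 Analytical Bounds and Their Estimation

In many diagrams the constant in Thm. 1(a) can be replaced by a formula.

**Theorem 2** (Cube-root bound). *Suppose that no variable in $\mathbf N$ has both a parent in $\mathbf X$ and a sibling in $\mathbf X$ in $\mathcal G^*$. Define*
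$$\psi_y=\mathbb E_P\sum_{\mathbf s:\,s_Y=y}\Big(\int\bar\pi(\mathbf C,\mathbf x,\mathbf s)^{1/3}\,p(\mathbf x,\mathbf s\mid\mathbf C)^{2/3}\,d\mathbf x\Big)^3 .$$
*Then $\psi_1\le\mathbb E_{P_\pi}[Y]\le1-\psi_0$ in every compatible SCM.*

No positivity is assumed. The natural policy bounds depend on the chance that the policy's action equals the observed one. This bound depends instead on an affinity between their densities, which survives the passage to continuous actions.

**Example 3** (The bound is attained). In the butterfly, fix $\alpha,\beta\in(0,1]$. Let $\xi$ be shared by $X$ and $W$, and let $U$ be shared by $W$ and $Y$, both uniform on $[0,1)$. With sums taken modulo 1, set
$$X=\alpha\xi,\qquad W=\mathbb 1\{\xi+U<\beta\},\qquad Y=W\cdot\mathbb 1\{X<\alpha,\ X/\alpha+U<\beta\}.$$
In the data, $Y=W$ is Bernoulli$(\beta)$ and independent of $X$. For the uniform policy, both $\psi_1$ and the true effect equal $\alpha\beta^2$.

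The bound can be estimated by double machine learning [5]. For a candidate density $r$, let $a_{\mathbf s}(\mathbf c;r)=\int\bar\pi^{1/3}r^{2/3}\,d\mathbf x$ and
$$\varphi(\mathbf V;r)=2Y\,a_{\mathbf S}(\mathbf C;r)^2\Big(\frac{\bar\pi(\mathbf C,\mathbf X,\mathbf S)}{r(\mathbf X,\mathbf S\mid\mathbf C)}\Big)^{1/3}-\sum_{\mathbf s:\,s_Y=1}a_{\mathbf s}(\mathbf C;r)^3 .$$
Split $n$ independent observations into a fixed number of equal folds. Let $\hat\psi_1$ be the sample average of $\varphi(\mathbf V;\hat p)$, where $\hat p$ is fitted without the fold of the observation.

**Proposition 3** (Error rate). *Suppose $\kappa\le p,\hat p\le1/\kappa$ and $\bar\pi\le1/\kappa$, and that $\|\hat p-p\|_{L_2(P)}=o_P(n^{-1/4})$ in each fold. Then*
$$\sqrt n(\hat\psi_1-\psi_1)\Rightarrow\mathcal N\big(0,\operatorname{Var}\varphi(\mathbf V;p)\big).$$

Exchanging the two values of $Y$ gives an estimator of $\psi_0$.

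## 5 Limits of Analytical Bounds

One might hope for a formula like Thm. 2 in every diagram without a relay. The next result rules this out.

For $k\ge2$, the diagram $\mathcal G_k$ has continuous treatments $X_1,\dots,X_{k+1}$, binary variables $W_0,\dots,W_k,Y$, and these edges:

- $X_1\to\cdots\to X_{k+1}$ and $X_1\leftrightarrow X_{k+1}$;
- $X_{k+1}\to W_i$ for $i\ge1$, and $W_i\to Y$ for all $i$;
- $W_i\leftrightarrow X_j$ for $j\in\{1,\dots,k\}\setminus\{i\}$;
- all bidirected edges among $W_0,\dots,W_k,Y$.

For $0<\varepsilon\le\frac12$, let $P_\varepsilon$ make all variables independent, with $Y\sim\text{Bernoulli}(\varepsilon)$ and the others uniform. Let $\ell_k(\varepsilon)$ be the sharp lower bound on the effect of the uniform policy.

**Theorem 3** (Sharp bounds and arithmetic progressions).

*(a) $\mathcal G_k$ has no exposed variable, and so $\ell_k(\varepsilon)>0$.*

*(b) If some $\Lambda\subseteq\mathbb Z_n$ with $|\Lambda|\ge\varepsilon n$ contains no progression $a,a+d,\dots,a+kd$ with $d\ne0$, then $\ell_k(\varepsilon)\le\varepsilon/n$.*

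*(c) There is $c>0$ such that $0<\ell_2(\varepsilon)\le\varepsilon^{c\log(1/\varepsilon)}$ for all small $\varepsilon$.*

Parts (a) and (b) bound $n$ in terms of $k$ and $\varepsilon$, which is Szemerédi's theorem. Any proof of Thm. 1(a) must therefore be strong enough to yield that theorem.

Part (c) limits analytical bounds. Consider a formula built from the observed and policy densities by finitely many sums, integrals, arithmetic operations, rational powers, maxima and minima. The densities here are constant in $\mathbf x$, so its value at $P_\varepsilon$ is a semialgebraic function of $\varepsilon$. Near zero, such a function is either non-positive or at least a fixed power of $\varepsilon$. Hence every valid lower bound of this form is vacuous in $\mathcal G_2$ for small $\varepsilon$, although the sharp bound is not.

## 6 Conclusions

With large action spaces, a stochastic policy can have informative bounds even when no deterministic policy does. We have characterized the diagrams in which stochastic policies can always be bounded, given an estimable formula for a broad class of them, and shown that algebraic formulas cannot cover them all.

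Two limitations remain. The constant in Thm. 1(a) comes from the removal lemma and is too small for numerical use. Also, the characterization does not cover continuous variables other than treatments and baseline covariates, such as confounded continuous mediators.

# Appendix

## A Preliminaries and Related Work

### A.1 Preliminaries

For $\mathbf B\subseteq\mathbf N$, define the factor [23]
$$Q[\mathbf B](\mathbf s,\mathbf x\mid\mathbf c)=P\big(f_V(\mathbf c,\mathbf x,\mathbf s,\mathbf U_V)=s_V\text{ for all }V\in\mathbf B\ \big|\ \mathbf C=\mathbf c\big).$$
Each $f_V$ reads only the values of its parents. Under a policy, and given $\mathbf U$, the density of $(\mathbf X,\mathbf S)$ is $\bar\pi$ times the indicator of this event for $\mathbf B=\mathbf N$. Hence the law of $(\mathbf X,\mathbf U)$ under the policy is absolutely continuous with respect to $\lambda\otimes P(\mathbf U)$, and
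$$P_\pi(\mathbf S=\mathbf s)=\mathbb E_P\int\bar\pi(\mathbf C,\mathbf x,\mathbf s)\,Q[\mathbf N](\mathbf s,\mathbf x\mid\mathbf C)\,d\mathbf x.\tag{1}$$

We use two published results.

**Hypergraph removal** ([12, 15, 18], in the form of [22, Thm. 1.13]). *For all $m$ and $\eta>0$ there is $\delta'>0$ with the following property. Consider a product of at most $m$ finite sets with uniform measure. Let $E_1,\dots,E_r$, with $r\le m$, be events such that $E_t$ depends only on a set $e_t$ of coordinates. If $\bigcap_tE_t$ has measure at most $\delta'$, there are events $E'_t$, depending only on $e_t$, such that $\bigcap_tE'_t=\emptyset$ and each $E_t\setminus E'_t$ has measure at most $\eta$.*

In [22] the sets $e_t$ are distinct and of equal size. Padding each $e_t$ with its own one-point coordinates gives the form above.

**Behrend's construction** [2]. *There is $c_0$ such that, for all large $n$, the set $\{1,\dots,\lfloor n/2\rfloor\}$ has a subset of size at least $ne^{-c_0\sqrt{\log n}}$ with no non-trivial three-term arithmetic progression.*

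### A.2 Related Work

The closest earlier idea is Evans's e-separation [8]. It freezes discrete variables at fixed values and uses the independences that result. Evans obtains bounds on controlled direct effects for pairs of variables that are not directly confounded. Those bounds concern an atomic intervention on both the treatment and the frozen variables. When the treatment descends from the frozen variables, they vanish with the probability of the treatment value. Entropic constraints from e-separation appear in [10]. We also freeze discrete inputs. Our target, however, leaves the discrete variables to their own mechanisms, and our bounds rely on averaging over actions within one model.

Lem. 2 follows the ancestor and district steps of the identification algorithm [20, 23]. The models in Thm. 1(b) build on the parity constructions of [9, 20]. The linear forms in Thm. 3 are the standard ones connecting removal lemmas to progressions [11, 19].

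Levis et al. [13] study stochastic policies under sensitivity models. They note that an independent draw of a continuous action almost surely differs from the natural one, and they obtain narrower bounds by letting the policy depend on the natural action. Our policies do not observe it.

## B Proofs

### B.1 Auxiliary lemmas

**Lemma 1** (Conditioning). *Let $U^1,\dots,U^m$ be independent blocks of random variables. Suppose each $Z_j$ is a function of $Z_1,\dots,Z_{j-1}$ and one prescribed block. Then the blocks are mutually independent given $(Z_1,\dots,Z_n)$.*

*Proof.* By induction, the blocks are independent given $Z_1,\dots,Z_{j-1}$. Given these values, $Z_j$ is a function of one block. Conditioning on it changes the law of that block only. □

**Reduction to $\mathbf C=\emptyset$.** For each district of $\mathcal G[\mathbf C]$, form one block from the exogenous variables that feed it. Let every other exogenous variable be its own block. By Lem. 1 the blocks are independent given $\mathbf C$. Two variables outside $\mathbf C$ read the same block only if they are siblings in $\mathcal G^*$. So, for almost every $\mathbf c$, conditioning on $\mathbf C=\mathbf c$ gives an SCM compatible with $\mathcal G^*$ and $p(\cdot\mid\mathbf c)$.

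Lems. 2 and 4 concern such an SCM, and we omit $\mathbf c$. After merging exogenous variables with the same children, their number is bounded in terms of $\mathcal G^*$. We may take each to be uniform on $[0,1)$. Write $k=|\mathbf X|$. Let $\mathbf X^{\mathbf s}$ be the treatments computed with all discrete inputs frozen at $\mathbf s$. On the event $\{\mathbf S=\mathbf s\}$ we have $\mathbf X=\mathbf X^{\mathbf s}$.

**Lemma 2** (Inputs of an unexposed variable). *Let $V\in\mathbf N$ be unexposed, and let $pa(V)$ denote its parents in $\mathbf X$. For every $\mathbf s$ and $M\ge1$ there is $Z\subseteq[0,1)^k$ with $\lambda(Z)\le k/M$ such that, for all measurable $H$,*
$$P\big(\mathbf X^{\mathbf s}\notin Z,\ (\mathbf X^{\mathbf s}_{pa(V)},\mathbf U_V)\in H\big)\le M^k\lambda(H).$$

*Proof.* For $\mathbf F\subseteq\mathbf X$, define a regime $P_{\mathbf F}$ as follows. Treatments outside $\mathbf F$ are independent uniforms, independent of $\mathbf U$. Treatments in $\mathbf F$ follow their mechanisms, with discrete inputs frozen at $\mathbf s$. Let $J(\mathbf F)$ consist of $\mathbf F$ and the parents of $\mathbf F\cup V$ in $\mathbf X$.

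We show by induction on $|\mathbf F|$ that there is a set $Z$, depending only on the coordinates $J(\mathbf F)$, with $\lambda(Z)\le|\mathbf F|/M$ and
$$P_{\mathbf F}\big(\mathbf X\notin Z,\ (\mathbf X_{pa(V)},\mathbf U_V)\in H\big)\le M^{|\mathbf F|}\lambda(H).\tag{2}$$
The case $\mathbf F=\emptyset$ is immediate, and the case $\mathbf F=\mathbf X$ is the lemma.

*Case 1: some member of $\mathbf F$ is not an ancestor of $V$ in $\mathcal G^*[\mathbf F\cup V]$.* Let $\mathbf F'\subsetneq\mathbf F$ consist of those that are. The vector $(\mathbf X_{J(\mathbf F')},\mathbf U_V)$ has the same law under $P_{\mathbf F}$ and $P_{\mathbf F'}$. So the set supplied for $\mathbf F'$ works.

*Case 2: all members are ancestors.* Since $V$ is unexposed, $\mathcal G^*[\mathbf F\cup V]$ has a district $\Delta$ that does not contain $V$. Fix a topological order and let $X_i$ be the last member of $\Delta$. Let $R$ consist of $J(\mathbf F)\setminus\mathbf F$ and the members of $\mathbf F$ before $X_i$. Let $U^\Delta$ be the exogenous variables of $\Delta$, and $U'$ those of $(\mathbf F\cup V)\setminus\Delta$. These two blocks are disjoint.

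Apply Lem. 1 to $\mathbf X_R$, taking the uniform treatments first, each as its own block. It gives $U^\Delta\perp U'\mid\mathbf X_R$. Hence, under $P_{\mathbf F}$, the law of $X_i$ given $(\mathbf X_R,U')$ is a kernel $\rho(\cdot\mid\mathbf x_R)$ that does not involve $U'$.

Under $P_{\mathbf F\setminus X_i}$, the pair $(\mathbf X_R,U')$ has the same law as under $P_{\mathbf F}$, and $X_i$ is uniform and independent of it. In both regimes, $(\mathbf X_{J(\mathbf F)},\mathbf U_V)$ is the same function of $(\mathbf X_R,X_i,U')$, because no member of $\Delta$ comes after $X_i$.

Let $Z_i$ be the set of $(\mathbf x_R,x_i)$ such that some dyadic interval $I\ni x_i$ has $\rho(I\mid\mathbf x_R)>M\lambda(I)$. For fixed $\mathbf x_R$, the section of $Z_i$ is the disjoint union of the maximal such intervals. It therefore has length at most $1/M$. The restriction of $\rho$ to the complement of the section is at most $M\lambda$ on every dyadic interval, and hence on every Borel set.

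Thus, outside $Z_i$, the law of $(\mathbf X_{J(\mathbf F)},\mathbf U_V)$ under $P_{\mathbf F}$ is at most $M$ times its law under $P_{\mathbf F\setminus X_i}$. Since $J(\mathbf F\setminus X_i)\subseteq J(\mathbf F)$, the union of $Z_i$ with the set supplied for $\mathbf F\setminus X_i$ satisfies (2). □

**Lemma 3** (From marginals to intersections). *For all $m$ and $L\ge1$ there is $\delta_0>0$ with the following property. Let $E_1,\dots,E_r$, with $r\le m$, be Borel subsets of a unit cube of dimension at most $m$, where $E_t$ depends only on the coordinates $e_t$. Suppose a probability measure $\mu$ satisfies $\mu(\bigcap_tE_t)=1$, and its marginal on each $e_t$ is at most $L\lambda$. Then $\lambda(\bigcap_tE_t)>\delta_0$.*

*Proof.* Take $\eta=1/(4mL)$, obtain $\delta'$ from hypergraph removal, and put $\delta_0=\delta'/2$. Suppose that $\lambda(\bigcap_tE_t)\le\delta_0$.

Approximate each $E_t$ by a union $E_t^\circ$ of cells of a common dyadic grid, depending only on $e_t$, with
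$$\lambda(E_t\triangle E^\circ_t)\le\min\{\eta,\ \delta'/(2m)\}.$$
Then $\lambda(\bigcap_tE_t^\circ)\le\delta'$. Removal, applied to the grid, gives sets $E'_t$ with empty intersection and $\lambda(E_t\setminus E'_t)\le2\eta$. Hence $\mu(E_t\setminus E_t')\le1/(2m)$ for each $t$. It follows that $\mu(\bigcap_tE'_t)\ge\frac12$, a contradiction. □

**Lemma 4** (Most actions preserve an observed configuration). *Suppose $\mathbf B\subseteq\mathbf N$ has no exposed member. For all $\epsilon,\kappa\in(0,1)$ there is $\delta_1\in(0,1)$, depending only on $\mathcal G^*$, $\epsilon$ and $\kappa$, such that for every $\mathbf s$,*
$$\lambda\{\mathbf x:\ p(\mathbf x,\mathbf s)\ge\kappa,\ Q[\mathbf B](\mathbf s,\mathbf x)<\delta_1\}\le\epsilon.$$

*Proof.* Put $M=1+2k|\mathbf N|/\epsilon$ and $L=2M^k/(\kappa\epsilon)$. Let $m$ bound both $|\mathbf N|+1$ and the number of coordinates of $(\mathbf x,\mathbf u)$. Let $\delta_1$ be the constant of Lem. 3 for $m$ and $L$.

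Suppose the displayed set has measure greater than $\epsilon$. Remove from it the sets $Z$ of Lem. 2 for all $V\in\mathbf B$. The remainder $E_0$ has $\lambda(E_0)\ge\epsilon/2$. Define the probability measure
$$\mu(d\mathbf x,d\mathbf u)=\frac{\mathbb 1_{E_0}(\mathbf x)}{\lambda(E_0)\,p(\mathbf x,\mathbf s)}\;P(\mathbf X\in d\mathbf x,\ \mathbf U\in d\mathbf u,\ \mathbf S=\mathbf s).$$
Its $\mathbf x$-marginal is uniform on $E_0$, and so is at most $L\lambda$. The prefactor is at most $2/(\kappa\epsilon)$, and $\mathbf X=\mathbf X^{\mathbf s}$ on $\{\mathbf S=\mathbf s\}$. By Lem. 2, the marginal of $\mu$ on $(\mathbf x_{pa(V)},\mathbf u_V)$ is therefore at most $L\lambda$ for each $V\in\mathbf B$.

The measure $\mu$ is concentrated on $E_0$ and on each set $E_V=\{f_V(\mathbf x,\mathbf s,\mathbf u_V)=s_V\}$. Lem. 3 now gives
$$\delta_1<\lambda\Big(E_0\cap\bigcap_{V\in\mathbf B}E_V\Big)=\int_{E_0}Q[\mathbf B](\mathbf s,\mathbf x)\,d\mathbf x\le\delta_1,$$
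a contradiction. □

### B.2 Proofs of statements in Secs. 2 and 3

**Proof of Prop. 1.** Let $B$ be a fair bit shared by $W$ and $X$. Let $R\sim\text{Bernoulli}(1/q)$ be shared by $W$ and $Y$. Define the mechanisms as follows.

- $W=B\oplus R$.
- $X=d(W)$ if $W\ne B$. Otherwise $X$ is uniform on the other $q-1$ values.
- $Y$ is a Bernoulli$(\theta)$ coin if $X=d(W)$ and $R=0$. Otherwise $Y$ is a fair coin.

The variable $R$ is independent of $W$. In the observational regime, $X=d(W)$ exactly when $R=1$. So the model induces the uniform $P$.

Under the policy, $\mathbb E_{P_\pi}[Y]=\theta(1-\frac1q)+\frac1{2q}$. As $\theta$ varies, this fills $[\frac1{2q},1-\frac1{2q}]$. That interval is the natural policy bound [4, Prop. 2], which proves (a).

For (b), recode $X$ as in the remark of Sec. 2 and apply Thm. 2. Here $\bar\pi=1$ and $p=\frac14$, so $\psi_0=\psi_1=2\cdot\frac1{16}$. □

**Proof of Prop. 2.** In line 1, no member of a set that witnesses Def. 3 is ever discarded, and a non-empty final set is itself a witness. So the marked variables are the exposed ones.

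Any relay remains contained in $\mathbf A$ throughout. Indeed, its members remain ancestors of $Y$, and each of its districts lies in a district of $\mathcal G^*[\mathbf A]$ with a marked vertex. Since a relay contains $Y$, the algorithm cannot return BOUNDED when one exists. Conversely, if it returns RELAY, the current $\mathbf A$ is a relay. The construction of $\mathcal G^*$ and the algorithm together use $O(|\mathbf V|^2)$ graph searches. □

**Proof of Thm. 1(a).** We may assume $\kappa<1$. Fix $y\in\{0,1\}$ and condition on $\mathbf C=\mathbf c$. For $Y\in\mathbf A\subseteq\mathbf N$, put
$$m_{\mathbf A}(\mathbf x)=\min_{\mathbf s_{\mathbf S\setminus\mathbf A}}\ \sum_{\mathbf s_{\mathbf A}:\,s_Y=y}Q[\mathbf A](\mathbf s,\mathbf x).$$
The sum is the probability of $Y=y$ when all variables outside $\mathbf A$ are set by intervention.

As there is no relay, Alg. 1 chooses at most $|\mathbf N|$ districts $\mathbf B$, none with an exposed member, and the last one contains $Y$. Let $K$ be the number of values of $\mathbf S$. Apply Lem. 4 to each chosen district and each $\mathbf s$, with $\epsilon=\kappa/(2K|\mathbf N|)$. Outside a set of measure at most $\kappa/2$, every $\mathbf x$ with $(\mathbf c,\mathbf x)\in\Gamma$ satisfies
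$$Q[\mathbf B](\mathbf s,\mathbf x)\ge\delta_1\quad\text{for all chosen }\mathbf B\text{ and all }\mathbf s.$$
Fix such an $\mathbf x$ and follow the algorithm.

Line 3 leaves $m_{\mathbf A}$ unchanged, since non-ancestors do not affect $Y$. In line 5, the sets $\mathbf B$ and $\mathbf A\setminus\mathbf B$ read disjoint exogenous variables, so
$$Q[\mathbf A]=Q[\mathbf B]\,Q[\mathbf A\setminus\mathbf B]\ge\delta_1Q[\mathbf A\setminus\mathbf B].$$
If $Y\notin\mathbf B$, this gives $m_{\mathbf A}\ge\delta_1m_{\mathbf A\setminus\mathbf B}$. If $Y\in\mathbf B$, it gives $m_{\mathbf A}\ge\delta_1$, because $Q[\mathbf A\setminus\mathbf B]$ sums to one over $\mathbf s_{\mathbf A\setminus\mathbf B}$. Therefore $m_{\mathbf N}(\mathbf x)\ge\delta_1^{|\mathbf N|}$.

By Fubini's theorem, this inequality holds on a subset of $\Gamma$ of measure at least $\kappa/2$. On $\Gamma$ we have $\bar\pi\ge\kappa$, so (1) yields
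$$P_\pi(Y=y)\ge\tfrac12\kappa^2\delta_1^{|\mathbf N|}.$$
This holds for both values of $y$. □

**Proof of Thm. 1(b).** We build a model for $\mathcal G^*$ and then lift it to $\mathcal G$. Fix a relay $\mathbf A$. In each district $\Delta$ of $\mathcal G^*[\mathbf A]$, choose an exposed variable $V_\Delta$ and a witness $\mathbf F_\Delta$ as in Def. 3.

*Step 1: shares of zero.* Let $\mathbf D$ be a bidirected-connected set with a chosen root. Take a bidirected spanning tree. Put an independent uniform element of a group on each edge, where the group is $\mathbb T=\mathbb R/\mathbb Z$ or $\mathbb Z_2$. For $W\in\mathbf D$, let $L_W$ be the element on its edge towards the root, if there is one, minus the elements on its other edges.

Each $W$ can compute $L_W$, and the $L_W$ sum to zero. The shares of the non-root vertices are independent and uniform, since they are a unitriangular transformation of the edge variables.

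*Step 2: detecting the policy.* By interleaving binary digits, regard each continuous treatment $X$ as a vector with one coordinate $X^\Delta\in\mathbb T$ for each $\Delta$. This identification preserves measure and is bijective up to null sets. If $X\notin\mathbf F_\Delta$, let $X^\Delta$ be private uniform noise.

Take fresh $\mathbb T$-valued shares $L$ on $\mathbf F_\Delta\cup V_\Delta$, rooted at $V_\Delta$. For each $X\in\mathbf F_\Delta$, choose a child $ch(X)$ in this set. By acyclicity, iterating $ch$ leads to $V_\Delta$. Define
$$X^\Delta=L_X+\sum_{X':\,ch(X')=X}X'^{\Delta},\qquad K_\Delta=L_{V_\Delta}+\sum_{X':\,ch(X')=V_\Delta}X'^{\Delta}.$$
The variable $V_\Delta$ can compute $K_\Delta$ from its inputs.

In the observational regime, the treatments are independent and uniform, and $K_\Delta=\sum_WL_W=0$ almost surely. On the other hand, the sum in $K_\Delta$ is non-empty, so $\{K_\Delta=0\}$ is null for $\lambda\otimes P(\mathbf U)$. By the absolute continuity noted before (1), $K_\Delta\ne0$ almost surely under every policy with densities.

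*Step 3: passing the detection to $Y$.* On each $\Delta$, take fresh $\mathbb Z_2$-valued shares $L'$, rooted at $V_\Delta$. Give $V_\Delta$ a private fair bit $R_\Delta$. For each $W\in\mathbf A\setminus Y$, choose a child $ch(W)\in\mathbf A$. For $W\in\Delta$, define modulo 2
$$b_W=L'_W+\mathbb 1\{W=V_\Delta,\ K_\Delta=0\}\,R_\Delta+\sum_{W':\,ch(W')=W}b_{W'}.$$
A variable $W\ne Y$ takes its first value if $b_W=0$, and a uniformly chosen other value if $b_W=1$. Its child can thus read $b_W$. Let $Y$ be $b_Y$ plus a private Bernoulli$(\theta)$ bit, modulo 2. Variables in $\mathbf S\setminus\mathbf A$ are private uniform noise.

In the observational regime, the root share of each district is masked by $R_\Delta$. The bits $b_W$ are then independent, fair, and independent of $\mathbf X$. So $P$ is a positive product distribution that does not depend on $\theta$.

Under a policy, every mask is absent. The recursion gives $b_Y=\sum_{W\in\mathbf A}L'_W=0$, and hence $\mathbb E_{P_\pi}[Y]=\theta$.

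*Step 4: lifting to $\mathcal G$.* Each shared variable above belongs to one edge $V\leftrightarrow W$ of $\mathcal G^*$. Suppose this edge arises from a path $V\leftrightarrow C_1\leftrightarrow\cdots\leftrightarrow C_m\leftrightarrow W$. Put fresh uniform variables $\xi_0,\dots,\xi_m\in\mathbb T$ on its edges, and let a new coordinate of $C_j$ be $\xi_j-\xi_{j-1}$.

Then $V$ reads $\xi_0$, and $W$ recovers $\xi_0$ from $\xi_m$ and its parents $\mathbf C$. The new coordinates and $\xi_0$ are independent and uniform. Use $\xi_0$, or its first binary digit, as the shared variable. Unused covariates are private uniform noise. This reproduces the model above in $\mathcal G$, with $\mathbf C$ uniform and independent of the other variables in the observational regime. □

### B.3 Proofs of statements in Sec. 4

**Proof of Thm. 2.** Condition on $\mathbf C=\mathbf c$ as in B.1, and fix $\mathbf s$. Abbreviate $\bar\pi(\mathbf x)=\bar\pi(\mathbf c,\mathbf x,\mathbf s)$, $p(\mathbf x)=p(\mathbf x,\mathbf s\mid\mathbf c)$ and $\xi=\mathbf X^{\mathbf s}$.

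Let $\mathbf H$ be the set of children of $\mathbf X$ in $\mathbf N$. By hypothesis, its exogenous variables $\mathbf U_{\mathbf H}$ are independent of $\xi$. Let $I(\mathbf x,\mathbf U_{\mathbf H})$ indicate that all mechanisms of $\mathbf H$ return their values in $\mathbf s$ when given inputs $(\mathbf x,\mathbf s)$. Let $J(\mathbf U)$ be the corresponding indicator for $\mathbf N\setminus\mathbf H$, which does not depend on $\mathbf x$. With $a=\mathbb E[J\mid\mathbf U_{\mathbf H}]$, formula (1) gives
$$\theta_{\mathbf s}:=P_\pi(\mathbf S=\mathbf s\mid\mathbf c)=\mathbb E\Big[a\int\bar\pi(\mathbf x)I(\mathbf x,\mathbf U_{\mathbf H})\,d\mathbf x\Big].$$

Let $h$ be the density of the absolutely continuous part of the law of $\xi$. Then $\int h\le1$ and $p\le h$ almost everywhere. Set $g=0$ where $h=0$, and also on a Lebesgue-null set carrying the singular part. Set $g=\sqrt{\bar\pi/h}$ elsewhere. By independence,
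$$\mathbb E\big[g(\xi)^2I(\xi,\mathbf U_{\mathbf H})\mid\mathbf U_{\mathbf H}\big]\le\int\bar\pi\,I\,d\mathbf x .$$

On $\{\mathbf S=\mathbf s\}$ we have $\mathbf X=\xi$ and $I(\xi,\mathbf U_{\mathbf H})=J=1$. The conditional Cauchy–Schwarz inequality and Jensen's inequality give
$$\int gp\,d\mathbf x\le\mathbb E\big[g(\xi)I(\xi,\mathbf U_{\mathbf H})J\big]\le\mathbb E\Big[\Big(a\int\bar\pi\,I\,d\mathbf x\Big)^{1/2}\Big]\le\theta_{\mathbf s}^{1/2}.$$
By Hölder's inequality,
$$\int\bar\pi^{1/3}p^{2/3}=\int(gp)^{2/3}h^{1/3}\le\Big(\int gp\Big)^{2/3}\le\theta_{\mathbf s}^{1/3}.$$
Cube, sum over $\mathbf s$ with $s_Y=y$, and average over $\mathbf C$. This gives $\psi_y\le P_\pi(Y=y)$ for both $y$. □

**Proof of Prop. 3.** For fixed $(\mathbf c,\mathbf s)$, let $\Phi(r)=a_{\mathbf s}(\mathbf c;r)^3$ and $\hat a=a_{\mathbf s}(\mathbf c;\hat p)$. The first-order Taylor approximation of $\Phi(p)$ around $\hat p$ is
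$$\hat a^3+2\hat a^2\int(\bar\pi/\hat p)^{1/3}(p-\hat p)\,d\mathbf x=2\hat a^2\int(\bar\pi/\hat p)^{1/3}p\,d\mathbf x-\hat a^3 .$$
Summing over $\mathbf s$ with $s_Y=1$ and averaging over $\mathbf C$ gives exactly $\mathbb E_P\,\varphi(\mathbf V;\hat p)$.

By the bounds on $p$, $\hat p$ and $\bar\pi$, the second derivative of $\Phi$ along the segment from $\hat p$ to $p$ is $O(\int(\hat p-p)^2d\mathbf x)$. Since $p\ge\kappa$, it follows that
$$\mathbb E_P\,\varphi(\mathbf V;\hat p)-\psi_1=O\big(\|\hat p-p\|^2_{L_2(P)}\big)=o_P(n^{-1/2}).$$
The same bounds give $\|\varphi(\cdot;\hat p)-\varphi(\cdot;p)\|_{L_2(P)}=O(\|\hat p-p\|_{L_2(P)})=o_P(1)$. Apply Chebyshev's inequality in each fold, conditionally on the training data. Then $\hat\psi_1$ differs from the sample mean of $\varphi(\mathbf V;p)$ by $o_P(n^{-1/2})$. That variable has mean $\psi_1$, so the central limit theorem completes the proof. □

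### B.4 Proofs of statements in Sec. 5

**Proof of Thm. 3(a).** The variables $W_0$ and $Y$ have no treatment parent, so they are unexposed. Suppose $\mathbf F$ witnesses the exposure of $W_i$ for some $i\ge1$. It must contain the only parent $X_{k+1}$. It must then contain $X_1$, the only sibling of $X_{k+1}$. Since $X_1$ must be an ancestor of $W_i$, it contains all the treatments.

If $i\ge2$, then $X_i$ has no sibling in $\mathbf F\cup W_i$. If $i=1$, then $\{X_1,X_{k+1}\}$ is a separate district. Both cases contradict Def. 3. So there is no exposed variable and no relay, and Thm. 1(a) applies with $\kappa=\varepsilon2^{-k-1}$. □

**Proof of Thm. 3(b).** Encode a digit $x_j\in\mathbb Z_n$ in each treatment, as in the remark of Sec. 2. Take independent uniform variables $U_0,\dots,U_k,R\in\mathbb Z_n$, shared as follows.

- $U_0$ is shared by $X_1$ and $X_{k+1}$.
- For $j\ge1$, $U_j$ is shared by $X_j$ and all $W_i$ with $i\ne j$.
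- $R$ is shared by all the $W_i$.

Set
$$x_1=U_0+U_1,\qquad x_j=x_{j-1}+U_j\quad(2\le j\le k),\qquad x_{k+1}=x_k-U_0 .$$
The map from $(U_0,\dots,U_k)$ to $(x_1,\dots,x_{k+1})$ is a bijection, so the observed treatments are independent and uniform.

Put $a=R+\sum_{j=1}^kjU_j$ and $d=x_{k+1}-\sum_{j=1}^kU_j$. Then
$$a+id=R+i\,x_{k+1}+\sum_{j=1}^k(j-i)U_j .$$
For $i\ge1$ this does not involve $U_i$, and for $i=0$ it does not involve $x_{k+1}$. So $W_i$ can compute it.

Let $B_i$ be a fair bit shared by $W_i$ and $Y$. Let $\zeta$ be a private coin of $Y$ with success probability $\varepsilon n/|\Lambda|$. Set
$$W_i=B_i\oplus\mathbb 1\{a+id\in\Lambda\},\qquad Y=\zeta\prod_{i=0}^k(W_i\oplus B_i).$$

In the observational regime $d=0$, so $Y=\zeta\,\mathbb 1\{a\in\Lambda\}$. The shift $R$ makes $a$ uniform and independent of $\mathbf X$. The bits $B_i$ make the $W_i$ independent fair coins, independent of $(\mathbf X,Y)$. So the model induces $P_\varepsilon$.

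Under the uniform policy, $(a,d)$ is uniform on $\mathbb Z_n^2$. All of $a,a+d,\dots,a+kd$ lie in $\Lambda$ exactly when $d=0$ and $a\in\Lambda$. Hence
$$\mathbb E_{P_\pi}[Y]=\frac{\varepsilon n}{|\Lambda|}\cdot\frac{|\Lambda|}{n^2}=\frac\varepsilon n .\qquad\square$$

**Proof of Thm. 3(c).** Take $n=\lfloor\exp(c_0^{-2}\log^2(1/\varepsilon))\rfloor$. Behrend's set then has at least $\varepsilon n$ elements. For members of $\{1,\dots,\lfloor n/2\rfloor\}$, the congruence $u+w\equiv2v\pmod n$ is an equality of integers. So the set also has no non-trivial three-term progression in $\mathbb Z_n$. Part (b) gives $\ell_2(\varepsilon)\le\varepsilon/n\le\varepsilon^{c\log(1/\varepsilon)}$ with $c=c_0^{-2}$, and part (a) gives positivity. □
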